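# Admissible Directions in the Monotone SDLCP: A Short Proof of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kojima, Shida and Shindoh proved the linear convergence of a predictor-corrector infeasible-interior-point method for the monotone SDLCP (semidefinite linear complementarity problem), assuming that some solution is bounded by $\omega\ge1$ times the initial point. Their directions satisfy the feasibility equation exactly, but the centrality equation only within a prescribed tolerance. We give a short, self-contained proof of their theorem, for the same algorithm and the same range of parameters. The proof compares the end point of the predictor direction with a solution, and never estimates the infeasibility residual. For $n\times n$ matrices, a predictor tolerance $O(n)$ and the other parameters fixed, it guarantees predictor steps of order $1/(\omega n)$, where the original proof gives $1/(\omega^2n)$.

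**Key words** Semidefinite Linear Complementarity Problem, Predictor-Corrector Method, Infeasible Initial Point, Inexact Direction, Iteration Complexity

## 1. Introduction.

Kojima-Shida-Shindoh [2] introduced *admissible directions* for the monotone SDLCP, a problem which includes the SDP (semidefinite program). These directions cover inexact computation and, at feasible points near the central trajectory, several standard families of exact directions. The main theorem of [2], Theorem 5.2 there, guarantees predictor steps of order $1/n$ along such directions, and of order $1/\sqrt n$ from a feasible initial point, under tolerances $O(n)$ and $O(\sqrt n)$, respectively. The related analyses are

- the proof in [2], which follows Zhang [9], scales by $n^2\times n^2$ matrices built from Kronecker products, and obtains its key estimate from a chain of five lemmas and two results of Kojima-Shindoh-Hara [3],
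- the analyses of exact directions for the SDP by Monteiro [5] and, from an infeasible initial point, by Potra-Sheng [6], which work with $n\times n$ matrices scaled by $X^{1/2}$,
- the analyses of other inexact infeasible algorithms by Bellavia-Pieraccini [1] and Zhou-Toh [10], the latter with an $O(n^2\log(1/\epsilon))$ iteration bound.

The first is the only proof of the theorem known to us, and the second is the closest to ours in method. Both [2] and [6] handle infeasibility by shifting the direction by the residual $\theta(X^0-X^*,Y^0-Y^*)$. Here $(X^0,Y^0)$ is the initial point, $(X^*,Y^*)$ is a solution, and $\theta\in(0,1]$ is the path parameter of the current point $(X,Y)$. They bound $X^0\bullet Y+X\bullet Y^0$, convert this into bounds on the scaled residual, which is indefinite in general, and carry those bounds through the linearized centrality equation. This scheme is still in use; see Lee-Yun [4, Sections 4.4 and 4.5] for the LCP. We replace it by two observations.

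(a) A full predictor step ends in the affine space that contains the solution, so monotonicity applies directly to these two points. Only positive semidefinite matrices then have to be estimated, and their traces suffice. The one fact needed is
$$X\bullet Y^*+X^*\bullet Y\le4\omega\theta\,X^0\bullet Y^0 .$$
Comparison with a solution is familiar from *local* convergence analysis (Ye-Anstreicher [8]), as are bounds of this kind with a factor $1/(1-\theta)$ [6]. The bound above holds up to $\theta=1$, which makes the comparison global.

(b) Predictor and corrector steps, feasible or not, all lead to one scalar inequality $\sqrt{u^2+v^2}\le r+\gamma u$. Here $u,v$ are the norms of the two components of the scaled direction, and $\gamma$ is the width of the neighborhood. As in [5, 6], the distance from the trajectory is treated as a perturbation. The customary estimate $uv\le r^2/(2(1-\gamma)^2)$, whose constant appears in the parameter condition of [6] (restated in [7, Algorithm 4.2]), is too weak for the radius claimed in [2]. Convexity of the square gives $uv\le r^2/(2(1-\gamma)^{3/2})$, which is better than the estimate obtained in [2] from the Kronecker scaling.

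The descriptions of [5, 6, 8] above are from memory, and no proof below relies on a cited result.

Section 2 sets up the problem and proves the bound in (a). Sections 3 and 4 recall the directions and step rules of [2]; they also check, by standard arguments, that these can be realized. Section 5 derives the theorem from one lemma, which is proved in Section 6.

## 2. Preliminaries.

### 2.1 Symbols and Notation.

We write $\mathcal S$, $\mathcal S_+$ and $\mathcal S_{++}$ for the real symmetric, positive semidefinite and positive definite $n\times n$ matrices, and $A\succeq B$ for $A-B\in\mathcal S_+$. Let $A\bullet B=\operatorname{tr}A^TB$, $\|A\|=(A\bullet A)^{1/2}$ and $\operatorname{sym}A=(A+A^T)/2$. We use freely that $\|\operatorname{sym}(AB)\|\le\|A\|\|B\|$, and that $A\bullet B\ge0$ and $\|A\|\le\operatorname{tr}A$ when $A,B\in\mathcal S_+$.

### 2.2 The Monotone SDLCP.

Let $\mathcal F\subset\mathcal S\times\mathcal S$ be an affine subspace of dimension $n(n+1)/2$. A *solution* is a pair with
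$$(X,Y)\in\mathcal F\cap(\mathcal S_+\times\mathcal S_+),\qquad X\bullet Y=0.\tag{1}$$
The subspace is assumed to be *monotone*:
$$(X-X')\bullet(Y-Y')\ge0\quad\text{for all }(X,Y),(X',Y')\in\mathcal F.\tag{2}$$

### 2.3 Neighborhood of the Infeasible Central Trajectory.

Fix an initial point $(X^0,Y^0)\in\mathcal S_{++}\times\mathcal S_{++}$, and let $\mu^0=X^0\bullet Y^0/n$. Put $\psi=0$ if this point is feasible, that is, lies in $\mathcal F$, and $\psi=1$ otherwise. Define
$$\mathcal F(\theta)=\mathcal F+\theta(X^0-\bar X,\,Y^0-\bar Y),$$
where the choice of $(\bar X,\bar Y)\in\mathcal F$ does not matter. Each $\mathcal F(\theta)$ is monotone, and equals $\mathcal F$ if $\theta=0$ or $\psi=0$. Moreover $(X^0,Y^0)\in\mathcal F(1)$, and
$$(1-t)\mathcal F(\theta)+t\mathcal F(\theta')\subset\mathcal F((1-t)\theta+t\theta').\tag{3}$$

**Throughout, $\mu$ stands for $\theta\mu^0$.** For $\gamma\in(0,1)$ and $\theta\in(0,1]$, let
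$$\mathcal N(\gamma,\theta)=\{(X,Y)\in\mathcal F(\theta):\ X\in\mathcal S_+,\ \|X^{1/2}YX^{1/2}-\mu I\|\le\gamma\mu\}.$$
On this set the eigenvalues of $X^{1/2}YX^{1/2}$ lie in $[(1-\gamma)\mu,(1+\gamma)\mu]$. Hence
$$X,Y\in\mathcal S_{++},\qquad(1-\gamma)n\mu\le X\bullet Y\le2n\mu.\tag{4}$$

### 2.4 The Size of a Solution Relative to an Iterate.

The hypothesis of the main theorem is that, for a given $\omega\ge1$,
$$\text{(1) has a solution }(X^*,Y^*)\text{ with }X^*\preceq\omega X^0\text{ and }Y^*\preceq\omega Y^0.\tag{5}$$

**Lemma 2.1.** *Assume (5), and let $(X,Y)\in\mathcal N(\gamma,\theta)$. Then*
$$X\bullet Y^*+X^*\bullet Y\le4\omega n\mu,\tag{6}$$
$$\theta(X\bullet Y^0+X^0\bullet Y)\le\Big(1+\frac{2\omega}{1-\gamma}\Big)X\bullet Y.\tag{7}$$

*Proof:* Let $(X',Y')=\theta(X^0,Y^0)+(1-\theta)(X^*,Y^*)\in\mathcal F(\theta)$ and $s=\theta+(1-\theta)\omega\in[1,\omega]$. By (5), $X'\bullet Y'\le(\theta+2(1-\theta)\omega)n\mu\le2sn\mu$. Monotonicity of $\mathcal F(\theta)$ and (4) therefore give
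$$X\bullet Y'+X'\bullet Y\ \le\ X\bullet Y+2sn\mu\ \le\ 4sn\mu.\tag{8}$$
Since $\omega X'\succeq sX^*$ and $\omega Y'\succeq sY^*$, this yields (6). Since $X'\succeq\theta X^0$ and $Y'\succeq\theta Y^0$, the first inequality of (8), together with $s\le\omega$ and (4), yields (7). ∎

The point $(X',Y')$ is a standard device, and (7) is known [3, Lemma 7.6]. Here (7) serves only as the solvability test of the algorithm. The convergence proof uses (6).

## 3. Admissible Directions.

### 3.1 Definition.

Fix tolerances $\kappa\in[0,1)$ and $\chi(n)\ge0$. Let $(X,Y)\in\mathcal N(\gamma,\theta)$, and write $H(Z)=\operatorname{sym}(X^{-1/2}ZX^{1/2})$. Take $\beta=0$ for a predictor step and $\beta=1$ for a corrector step. Following [2], a pair $(dX,dY)$ is called *admissible* if
$$(X+dX,\,Y+dY)\in\mathcal F(\beta\theta),\tag{9}$$
$$\|H(X\,dY+dX\,Y+XY-\beta\mu I)\|\le e_\beta\mu,\qquad e_\beta=\kappa\gamma+(1-\beta)\chi(n).\tag{10}$$
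For computation, [2] replaces $X^{1/2}$ by a Cholesky factor. This conjugates $H(Z)$ by an orthogonal matrix and leaves its norm unchanged.

### 3.2 Scaled Form and Existence.

The linear bijection
$$(X',Y')\mapsto\big(X^{-1/2}X'X^{-1/2},\ \mu^{-1}X^{1/2}Y'X^{1/2}\big)$$
preserves $\mathcal S_+\times\mathcal S_+$ and divides $X'\bullet Y'$ by $\mu$. Denote the images of $(X,Y)$ and $(dX,dY)$ by $(I,Q)$ and $(U,V)$. For an admissible direction,
$$\|Q-I\|\le\gamma,\qquad\|V+\operatorname{sym}(UQ)+Q-\beta I\|\le e_\beta,\qquad H(dX\,dY)=\mu\operatorname{sym}(UV).\tag{11}$$

Admissible directions exist. Indeed, suppose that $(dX,dY)$ lies in the linear space $\mathcal F-\mathcal F$ and that $V+\operatorname{sym}(UQ)=O$. By (2),
$$0=U\bullet V+\operatorname{tr}UQU\ge(1-\gamma)\|U\|^2,$$
so $U=V=O$. As $\dim\mathcal F=\dim\mathcal S$, the map $(dX,dY)\mapsto V+\operatorname{sym}(UQ)$ takes the solution set of (9) onto $\mathcal S$. Thus the left side of (10) can even be made zero.

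## 4. Step Length.

Given an admissible direction and $\alpha\in[0,1]$, let
$$(X(\alpha),Y(\alpha))=(X,Y)+\alpha(dX,dY),\qquad\theta(\alpha)=(1-\alpha+\alpha\beta)\theta,\qquad\mu(\alpha)=\theta(\alpha)\mu^0.$$
By (3) and (9), $(X(\alpha),Y(\alpha))\in\mathcal F(\theta(\alpha))$. The step rules of [2] involve two functions, whose names we keep. The first is defined when $X(\alpha)\in\mathcal S_+$.
$$\begin{aligned}
\sigma_0(\alpha)&=\|X(\alpha)^{1/2}Y(\alpha)X(\alpha)^{1/2}-\mu(\alpha)I\|-\gamma\mu(\alpha),\\
\sigma_3(\alpha)&=(1-\alpha)\|X^{1/2}YX^{1/2}-\mu I\|+\alpha e_\beta\mu+\alpha^2\|H(dX\,dY)\|-\gamma\mu(\alpha).
\end{aligned}$$
Note that $\sigma_3$ is convex and $\sigma_3(0)\le0$. A predictor step length is any $\alpha_p\in[0,1]$ with
$$X(\alpha_p)\in\mathcal S_+,\qquad\sigma_0(\alpha_p)\le0,\qquad\alpha_p\ge\max\{\alpha\in[0,1]:\sigma_3(\alpha)\le0\}.\tag{12}$$
A corrector step length is any $\alpha_c\in[0,1]$ with
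$$X(\alpha_c)\in\mathcal S_+,\qquad\sigma_0(\alpha_c)\le\min\{\sigma_3(\alpha):\alpha\in[0,1]\}.\tag{13}$$

The next lemma (cf. [2, 5, 9]) shows that the maximum in (12) and a minimizer in (13) are valid choices. It is not used otherwise.

**Lemma 4.1.** *If $\alpha\in[0,1]$ and $\sigma_3(\alpha)\le0$, then $X(\alpha)\in\mathcal S_+$ and $\sigma_0(\alpha)\le\sigma_3(\alpha)$.*

*Proof:* Let $t\in[0,1]$ with $X(t)\in\mathcal S_+$, and put
$$Z=X(t)Y(t)-\mu(t)I=(1-t)(XY-\mu I)+t(X\,dY+dX\,Y+XY-\beta\mu I)+t^2dX\,dY.$$
Every real square matrix $G$ satisfies $\operatorname{tr}G^2=\|\operatorname{sym}G\|^2-\|G-\operatorname{sym}G\|^2$. Taking $G=X^{-1/2}ZX^{1/2}$, we get
$$\|X(t)^{1/2}Y(t)X(t)^{1/2}-\mu(t)I\|^2=\operatorname{tr}Z^2\le\|H(Z)\|^2.$$
By (10) and the triangle inequality, $\sigma_0(t)\le\sigma_3(t)$.

If $X(\alpha)\notin\mathcal S_+$, then $X(t)$ is positive semidefinite and singular for some $t\in(0,\alpha)$. At this $t$ we have $\sigma_3(t)\ge\sigma_0(t)\ge(1-\gamma)\mu(t)>0$, which contradicts the convexity of $\sigma_3$. ∎

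## 5. Predictor-Corrector Infeasible-Interior-Point Algorithm.

The parameters $\epsilon>0$, $\gamma\in(0,1)$, $\kappa\in[0,1)$, $\chi(n)\ge0$ and $\omega\ge1$ are arbitrary. As in [2], set
$$\tau_c(\alpha)=1-\alpha(1-\kappa)+\alpha^2\frac{(1+\gamma)^{1/2}(1+\kappa)^2\gamma}{2(1-\gamma)^{3/2}},\qquad\tilde\gamma=\gamma\min_{0\le\alpha\le1}\tau_c(\alpha).$$
Since $\tau_c>0$ on $[0,1]$, $\tau_c(0)=1$ and $\tau_c'(0)<0$, we have $0<\tilde\gamma<\gamma$.

**Algorithm 5.1** ([2]).

Step 0: Start with $k=0$, $\theta^0=1$ and $(X^0,Y^0)\in\mathcal N(\tilde\gamma,1)$.

Step 1: Stop if $\theta^k\le\epsilon$, or if (7) fails at $(\theta^k,X^k,Y^k)$.

Step 2 (Predictor Step): From $(X^k,Y^k)$, move along any admissible direction for $\theta=\theta^k$ and $\beta=0$, with any step length $\alpha_p^k$ satisfying (12). Call the result $(\hat X^k,\hat Y^k)$, and put $\theta^{k+1}=(1-\alpha_p^k)\theta^k$.

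Step 3 (Corrector Step): From $(\hat X^k,\hat Y^k)$, move along any admissible direction for $\theta=\theta^{k+1}$ and $\beta=1$, with any step length $\alpha_c^k$ satisfying (13). Call the result $(X^{k+1},Y^{k+1})$, increase $k$ by one, and return to Step 1. ∎

If $\alpha_p^k=1$, then $\theta^{k+1}=0$. No corrector direction is defined in that case, here or in [2], and the run ends.

**Theorem 5.2.** *Assume (5), and let $\delta_0=(\gamma-\tilde\gamma)(1-\gamma)^2/20$, which depends only on $\gamma$ and $\kappa$. In every run of Algorithm 5.1 the test (7) never fails, and all the iterates and step lengths generated satisfy the following.*

*(i) $(X^k,Y^k)\in\mathcal N(\tilde\gamma,\theta^k)$.*

*(ii) $\displaystyle\alpha_p^k\ge\tilde\alpha_p\equiv\frac{\delta_0}{\chi(n)+\sqrt n+\psi\omega n}\in(0,1]$.*

*(iii) If $\chi(n)\le cn$, then $\alpha_p^k\ge\delta/n$ with $\delta=\delta_0/(c+1+\psi\omega)$.*

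*(iv) If $(X^0,Y^0)$ is feasible and $\chi(n)\le c\sqrt n$, then $\alpha_p^k\ge\delta/\sqrt n$ with $\delta=\delta_0/(c+1)$.*

This is Theorem 5.2 of [2] with explicit constants; the dependence of $\tilde\alpha_p$ on $n$, and of $\delta$ on $c$, is implicit there. It follows that $\theta^k\le(1-\tilde\alpha_p)^k$. For $\epsilon<1$, the algorithm thus stops within $\lceil\tilde\alpha_p^{-1}\log(1/\epsilon)\rceil$ iterations.

The theorem rests on the following estimate, proved in Section 6.

**Lemma 5.3.** *Assume (5). Let $\beta\in\{0,1\}$, and let $(dX,dY)$ be admissible at $(X,Y)\in\mathcal N(\gamma,\theta)$. Then*
$$\|H(dX\,dY)\|\le\frac{r_\beta^2\,\mu}{2(1-\gamma)^{3/2}},\qquad r_\beta=(1+\kappa)\gamma+(1-\beta)\Big(\chi(n)+\sqrt n+\frac{14\psi\omega n}{1-\gamma}\Big).$$

*Proof of Theorem 5.2:* (i) The case $k=0$ is Step 0. If (i) holds for $k$ and $\theta^{k+1}>0$, then $(\hat X^k,\hat Y^k)\in\mathcal N(\gamma,\theta^{k+1})$ by (12). At this point, (13) and Lemma 5.3 with $\beta=1$ give, for every $\alpha\in[0,1]$,
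$$\frac{\sigma_0(\alpha_c^k)}{\mu}+\gamma\le\frac{\sigma_3(\alpha)}{\mu}+\gamma\le(1-\alpha)\gamma+\alpha\kappa\gamma+\alpha^2\frac{(1+\kappa)^2\gamma^2}{2(1-\gamma)^{3/2}}\le\gamma\tau_c(\alpha).$$
Minimizing over $\alpha$ proves (i) for $k+1$. By (i) and Lemma 2.1, the test (7) never fails.

(ii) Let
$$\Delta=\gamma-\tilde\gamma\in(0,1),\qquad M=\chi(n)+\sqrt n+\psi\omega n\ge1,\qquad K=\frac{10M}{(1-\gamma)^2}.$$
Then $\tilde\alpha_p=\Delta/(2K)\in(0,1)$ and $\Delta+e_0\le2+\chi(n)\le K$. Also $r_0\le14M/(1-\gamma)$, so Lemma 5.3 gives $\|H(dX\,dY)\|\le K^2\mu$ for the predictor direction at $(X^k,Y^k)$. By (i),
$$\frac{\sigma_3(\alpha)}{\mu}\le-(1-\alpha)\Delta+\alpha e_0+\alpha^2K^2\le-\Delta+\alpha K+(\alpha K)^2.$$
At $\alpha=\tilde\alpha_p$ the right side is $-\Delta/2+\Delta^2/4<0$. Hence $\alpha_p^k\ge\tilde\alpha_p$ by (12).

(iii) and (iv) Apply (ii) with $M\le(c+1+\psi\omega)n$ and $M\le(c+1)\sqrt n$, respectively. ∎

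## 6. Proof of Lemma 5.3.

We use the scaling of Section 3.2, and write $u=\|U\|$ and $v=\|V\|$. First we find $P,W\in\mathcal S$ such that
$$(U-P)\bullet(V-W)\ge0,\qquad\|P\|+\|W\|\le d\equiv\frac{7(1-\beta)\psi\omega n}{1-\gamma}.\tag{14}$$

If $\beta=1$ or $\psi=0$, then $(X,Y)$ and $(X+dX,Y+dY)$ both lie in the monotone space $\mathcal F(\theta)$, and we take $P=W=O$.

Otherwise $\beta=0$ and $\psi=1$, and $(X+dX,Y+dY)$ and $(X^*,Y^*)$ both lie in $\mathcal F$. Let $(A,B)\in\mathcal S_+\times\mathcal S_+$ be the scaled image of $(X^*,Y^*)$, and take $P=A-I$, $W=B-Q$. The first part of (14) is then (2). Inequality (6) reads $\operatorname{tr}B+A\bullet Q\le4\omega n$. Since $(1-\gamma)I\preceq Q\preceq2I$,
$$\|P\|+\|W\|\le\operatorname{tr}(A+B)+\operatorname{tr}(I+Q)\le\frac{4\omega n}{1-\gamma}+3n\le d.$$

In either case, (14) and the triangle inequality give
$$\sqrt{u^2+v^2}\le\sqrt{\|U-P\|^2+\|V-W\|^2}+d\le\|(U-P)+(V-W)\|+d\le\|U+V\|+2d.$$
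Now write
$$U+V=\big[V+\operatorname{sym}(UQ)+Q-\beta I\big]-(Q-I)-(1-\beta)I-\operatorname{sym}(U(Q-I)).$$
By (11), the four terms have norms at most $e_\beta$, $\gamma$, $(1-\beta)\sqrt n$ and $\gamma u$. As $r_\beta=e_\beta+\gamma+(1-\beta)\sqrt n+2d$, we obtain
$$\sqrt{u^2+v^2}\le r_\beta+\gamma u=(1-\gamma)\frac{r_\beta}{1-\gamma}+\gamma u.$$
By convexity of the square, $u^2+v^2\le r_\beta^2/(1-\gamma)+\gamma u^2$. Therefore
$$2\sqrt{1-\gamma}\;uv\le(1-\gamma)u^2+v^2\le\frac{r_\beta^2}{1-\gamma}.$$
Since $\|H(dX\,dY)\|\le\mu uv$ by (11), the lemma follows. ∎

## 7. Concluding Remarks.

For an infeasible initial point, the proof in [2] loses one factor $\omega$ in (7), and a second in bounding $(X^0-X^*,Y^0-Y^*)$ by the initial point. Its counterpart of $r_0$ thus contains a term of order $\omega^2n$. The direct comparison with the solution loses only the factor $\omega$ in (6).

That factor cannot be removed. Take $\omega>1$, $X^0=Y^0=I$ and $\mathcal F=\{\omega I\}\times\mathcal S$, so that the solution $(\omega I,O)$ satisfies (5). At the initial point, the predictor direction $((\omega-1)I,-\omega I)$ makes the left side of (10) zero, and so is admissible for all tolerances. Along it,
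$$\sigma_0(\alpha)=\sqrt n\,\omega(\omega-1)\alpha^2-\gamma(1-\alpha),$$
and (12) forces $\alpha_p^0\le n^{-1/4}/(\omega-1)$. Hence, with the other parameters fixed, the order $1/\omega$ in Theorem 5.2 (ii) is best possible as a bound on every step. The example also shows that $\tilde\alpha_p$ must depend on $n$ even when $\chi(n)=0$. We make no claim that the order in $n$, or the resulting iteration bound, is optimal.
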